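# A Sharp Separation Threshold for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The components of a mixture of $k$ Gaussians can be recovered from polynomially many samples only if they are far enough apart. For spherical components, Regev and Vijayaraghavan found the required separation up to a constant factor. We treat arbitrary covariances and find the threshold together with its constant. Separation is measured by the *overlap* of two components, which is one minus their total variation distance. The main result is a lower bound. For every $\theta<1$, mixtures with balanced weights and all overlaps at most $k^{-\theta}$ can require $\exp(k^{\Omega(1)})$ samples, in a dimension depending only on $\theta$. Dimension three suffices when $\theta<1/2$. The hard mixtures are explicit and come from an identity between two theta series. The exponent is optimal: if all overlaps are at most a small constant times $1/k$, polynomially many samples suffice in every dimension. On a scale that extends the Mahalanobis distance, the critical separation is $\sqrt{8\ln k}$, up to an additive $O(\sqrt{\ln\ln k})$.

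## 1 Introduction

A *Gaussian mixture* describes a population made of $k$ groups, each with its own weight, mean and covariance. Its density in $\mathbb R^d$ can be estimated from about $kd^2$ samples (Ashtiani et al., 2020). Recovering the groups is harder. Two mixtures with different components can have exponentially close densities (Moitra and Valiant, 2010), so some separation must be assumed.

Regev and Vijayaraghavan (2017) asked how much separation allows recovery from polynomially many samples. For spherical components they showed that the distance between means must be of order $\sqrt{\log k}$, and that a constant distance is enough in constant dimension. Qiao et al. (2022) refined the low-dimensional picture and named general Gaussians as a direction for further work.

For general covariances, distance between means is no longer the right measure, since two concentric Gaussians can be almost disjoint. The natural measure is the overlap (Diakonikolas et al., 2020; Bakshi and Kothari, 2020). Here the known bounds are far apart. The spherical lower bound covers overlaps $k^{-o(1)}$. The identifiability arguments for separated general components use overlaps exponentially small in a power of $k$.

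We show that the threshold is $k^{-1+o(1)}$. An overlap of order $1/k$ is what guarantees that a sample can be assigned to its group when the components are *known*. In the worst case, finding the components needs the same separation up to a factor $k^{o(1)}$.

**Plan.** Section 2 states the problem and outlines the answer. Section 3 gives the definitions, and Section 4 proves the three main theorems. Section 5 converts them into sample bounds. Sections 6 to 9 discuss limits and earlier work. Two general lemmas are proved in Appendix A.

## 2 Proposed formulation

> **Problem 1.** *Determine the critical exponent $\theta^*$ above which pairwise overlap at most $k^{-\theta}$ allows the components of a balanced mixture of $k$ arbitrary Gaussians in $\mathbb R^d$ to be recovered from $\mathrm{poly}(k,d)$ samples.*

The answer is
$$\boxed{\theta^*=1.}$$

The lower bound rests on the double series
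$$\sum_{u}\sum_{v}e^{-\pi(|u|^2+|v|^2)/q}\,e^{2\pi i\langle x,uv\rangle},\qquad x\in\mathbb R^{2r-1}.$$
Here $u$ and $v$ range over two shifted lattices of polynomials of degree less than $r$, and $uv$ is their product.

Poisson summation in $v$ turns the series into a sum of thin Gaussian sheets of codimension $r$, with directions determined by $u$. Summation in $u$ gives the same function as a sum of different sheets. Let $\rho$ be the approximate ratio between the size of a window and the thickness of a sheet. About $\rho^r$ sheets matter in the window. Parallel sheets lie far apart, and non-parallel ones overlap by about $\rho^{1-r}$. This produces the exponent $1-1/r$.

There are three results:

- a **linear relation** (Theorem 4.5): almost disjoint Gaussians can be linearly dependent up to an extremely small error;
- a pair of **indistinguishable mixtures** (Theorem 4.6), with balanced weights and overlaps close to $k^{-1+1/r}$;
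- a **stability inequality** (Theorem 4.8): at overlap a small constant times $1/k$, the density controls the components with no loss in $k$ or $d$.

> **Scope.** The bounds concern the number of samples and allow unlimited computation. They are worst-case bounds over means and covariances. The exponent is exact when the dimension is unrestricted. In a fixed dimension $d$ it lies between $1-1/\lceil d/2\rceil$ and $1$.

## 3 Setting

### 3.1 Definitions

A *Gaussian* is a non-degenerate Gaussian density $G$ on $\mathbb R^d$. We write $G(E)$ for the mass it gives to a set $E$. The Euclidean norm is $|\cdot|$, and $\mathrm{TV}(G,G')=\frac12\|G-G'\|_1$.

**Definition 3.1 (overlap and separation).** For two Gaussians, put
$$\mathrm{ov}(G,G')=\int\min(G,G'),\qquad \mathrm{BC}(G,G')=\int\sqrt{GG'},\qquad \Delta(G,G')=\sqrt{8\ln\frac1{\mathrm{BC}(G,G')}}.$$
Then $1-\mathrm{TV}=\mathrm{ov}\le\mathrm{BC}$. When the covariances agree, $\Delta$ is the Mahalanobis distance between the means.

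**Definition 3.2 (mixtures).** A mixture $M=\sum_{i=1}^k w_iG_i$ has positive weights summing to one. It is *balanced* if every $w_i$ lies in $[1/(2k),2/k]$. It has *overlap at most $\delta$* if $\mathrm{ov}(G_i,G_j)\le\delta$ for all $i\ne j$.

**Definition 3.3 (clusterability).** A mixture is *$\beta$-clusterable* if some measurable partition $(T_i)$ of $\mathbb R^d$ satisfies $G_i(T_i)\ge1-\beta$ for every $i$.

Overlap at most $\beta/k$ implies $\beta$-clusterability. Indeed, assign each $x$ to an index maximizing $G_i(x)$. Then $G_i(T_i^c)\le\sum_{j\ne i}\mathrm{ov}(G_i,G_j)$.

### 3.2 The learning task

**Definition 3.4 (sample complexity).** A list of $k$ Gaussians is *$\varepsilon$-correct* for $M$ if it can be ordered so that its $i$-th entry is within total variation $\varepsilon$ of $G_i$ for every $i$. Let $N(k,d,\delta)$ be the least number of independent samples from which some estimator returns a $\frac14$-correct list with probability at least $2/3$, for every balanced $k$-component mixture in $\mathbb R^d$ of overlap at most $\delta$.

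The function $N$ is non-decreasing in $\delta$. The exponent $\theta^*$ is the infimum of those $\theta$ for which $N(k,d,k^{-\theta})$ is bounded by a polynomial in $k$ and $d$, for all $d$ and all large $k$.

## 4 Characterizations

### 4.1 Borrowed tools

**B1 (Bhattacharyya formula; Kailath, 1967).** With $\bar\Sigma=(\Sigma+\Sigma')/2$,
$$\mathrm{BC}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)=\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{(\det\bar\Sigma)^{1/2}}\exp\Big(-\tfrac18(\mu-\mu')^\top\bar\Sigma^{-1}(\mu-\mu')\Big).$$
The determinant ratio is unchanged if both matrices are inverted, or multiplied by the same positive number.

**B2 (Poisson summation).** For $q>0$ and $\alpha,y\in\mathbb R^r$,
$$\sum_{v\in\mathbb Z^r+\alpha}e^{-\pi|v|^2/q}e^{2\pi i\langle v,y\rangle}=q^{r/2}\sum_{b\in\mathbb Z^r}e^{2\pi i\langle\alpha,b\rangle}e^{-\pi q|y-b|^2}.$$
We also use, for $t>0$,
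$$\sum_{b\in\mathbb Z^r}e^{-\pi|y-b|^2/t^2}\le(1+t)^r.\tag{4.1}$$
This holds coordinatewise, because the sum of a non-negative unimodal function over $\mathbb Z$ is at most its maximum plus its integral.

**B3 (polynomials).** Let $q$ be prime. Suppose that $q$ divides every coefficient of an integer polynomial except the leading one, and that $q^2$ does not divide the constant one. Then the polynomial is irreducible over $\mathbb Q$ (Eisenstein).

The Mahler measure $\mathfrak m$ is multiplicative. If $v$ has degree at most $n$ and is identified with its coefficient vector, then
$$|v(0)|\le\mathfrak m(v)\le|v|\le2^n\,\mathfrak m(v)$$
(Bombieri and Gubler, 2006, §1.6).

**B4 (Remez inequality; Borwein and Erdélyi, 1995, §5.1).** Let $P$ be a real polynomial of degree at most $4$, let $I$ be a bounded interval, and let $E\subset I$ have positive measure. Then $\sup_I|P|\le(4|I|/|E|)^4\sup_E|P|$.

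**B5 (quadratics under a Gaussian).** Let $p\neq0$ be a polynomial of degree at most $2$, with norms taken under a Gaussian $G$. Then $\|p\|_s\le(s-1)\|p\|_2$ for $s\ge2$ (Janson, 1997, ch. 5). Also $G(|p|\le t)\le C_0(t/\|p\|_2)^{1/2}$ for an absolute constant $C_0$ (Carbery and Wright, 2001).

**B6 (density estimation; Ashtiani et al., 2020).** Any mixture of $k$ Gaussians in $\mathbb R^d$ can be estimated to total variation $\eta$, with probability at least $2/3$, from $\tilde O(kd^2/\eta^2)$ samples. The tilde hides factors polylogarithmic in $kd/\eta$.

### 4.2 What holds for every Gaussian

Fix the absolute constants
$$\kappa=10^{-5},\qquad \tau=\min\{2^{-18},\ \kappa/(4C_0^2)\}.$$
Let $f=wG$ and $g=w'G'$ be positive multiples of Gaussians. Then $\ln(g/f)$ is a polynomial of degree at most $2$. We call $g$ *close to* $f$ if $\|\ln(g/f)\|_{L^2(G)}\le\kappa$.

The next two lemmas serve only for the upper bound. They are proved in Appendix A.

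**Lemma 4.1 (small differences are spread out).** For any such $f,g$, we have $\mathrm{TV}(G,G')\le\|f-g\|_1/w$. If $g$ is close to $f$, then $\|f-g\|_1\le2\kappa w$, and every measurable set $E$ satisfies
$$\int_E|f-g|\le20\sqrt{G(E)}\,\|f-g\|_1.$$

**Lemma 4.2 (a Gaussian cannot be tiled).** Let $G$ be a Gaussian and let $(p_j)$ be finitely many polynomials of degree at most $2$. Call $x$ *$j$-good* if $|p_j(x)|\le\tau$ and $p_l(x)\le-1$ for all $l\ne j$. Call it *good* if it is $j$-good for some $j$. If the good points have $G$-measure at least $7/8$, then $\|p_j\|_{L^2(G)}\le\kappa$ for some $j$.

### 4.3 Characterization I: a linear relation among almost disjoint Gaussians

In this subsection $r\ge2$ is an integer, $d=2r-1$, $q$ is a prime, and $\rho$ is a real number such that
$$\rho\ge2^rq,\qquad q\ge40\,r\ln\rho.\tag{4.2}$$
In particular $q\ge100$, $q\ge r$ and $\rho\ge4q$.

Identify $\mathbb R^r$ and $\mathbb R^d$ with the polynomials in $z$ of degree less than $r$ and less than $d$, respectively. For $u\in\mathbb R^r$, let $A_u$ be the $r\times d$ matrix whose transpose is multiplication by $u$. Thus
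$$\langle A_ux,v\rangle=\langle x,uv\rangle=\langle A_vx,u\rangle.\tag{4.3}$$
The operator norm of $A_u$ is at most the $\ell^1$ norm of $u$.

Define two disjoint shifted lattices by
$$\alpha_\pm=\frac{z^{r-1}\pm q}{q^2},\qquad L_\pm=\mathbb Z^r+\alpha_\pm.$$
Let $\varphi$ be the Gaussian proportional to $\exp(-\pi q|x|^2/\rho^2)$. For $u\in L_\pm$ and $b\in\mathbb Z^r$, put
$$\psi_{u,b}(x)=e^{-\pi|u|^2/q}\,e^{-\pi q|A_ux-b|^2}\,\varphi(x),\qquad s_{u,b}=\pm\cos\big(2\pi\langle\alpha_\mp,b\rangle\big).$$

Write $P_u=I_d+\rho^2A_u^\top A_u$ and $Q_u=I_r+\rho^2A_uA_u^\top$. These two matrices have the same determinant. Completing the square gives $\psi_{u,b}=m_{u,b}G_{u,b}$, where
$$G_{u,b}=\mathcal N\Big(\rho^2P_u^{-1}A_u^\top b,\ \frac{\rho^2}{2\pi q}P_u^{-1}\Big),\qquad m_{u,b}=\frac{\exp\big(-\pi|u|^2/q-\pi q\,b^\top Q_u^{-1}b\big)}{\sqrt{\det Q_u}}.\tag{4.4}$$

**Lemma 4.3 (theta identity).** The following series converges absolutely, both pointwise and in $L^1$, and
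$$\sum_{u\in L_+\cup L_-}\ \sum_{b\in\mathbb Z^r}s_{u,b}\,\psi_{u,b}=0.$$

*Proof.* By (4.1),
$$\sum_b\psi_{u,b}\le2^re^{-\pi|u|^2/q}\varphi,\tag{4.5}$$
which gives the convergence. Now consider
$$\Theta(x)=q^{-r/2}\varphi(x)\sum_{u\in L_+}\sum_{v\in L_-}e^{-\pi(|u|^2+|v|^2)/q}\,e^{2\pi i\langle x,uv\rangle}.$$
By (4.3), we may apply B2 to the sum over $v$ with $y=A_ux$. We may instead apply it to the sum over $u$ with $y=A_vx$. Hence
$$\sum_{u\in L_+}\sum_b e^{2\pi i\langle\alpha_-,b\rangle}\psi_{u,b}=\Theta=\sum_{v\in L_-}\sum_b e^{2\pi i\langle\alpha_+,b\rangle}\psi_{v,b}.$$
Take real parts and subtract. ∎

We keep only the polynomials in
$$\mathcal U=\{u\in L_+\cup L_-:\ |u|<q/2\}.$$
The shifts $\alpha_\pm$ were chosen to make these pairwise coprime.

**Lemma 4.4 (separation).** Every $u\in\mathcal U$ satisfies
$$2I_r\preceq Q_u\preceq\rho^2q^3I_r.\tag{4.6}$$
For distinct pairs $(u,b)$ and $(u',b')$ in $\mathcal U\times\mathbb Z^r$,
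$$\mathrm{BC}(G_{u,b},G_{u',b'})\le q^{6r}\rho^{1-r}.$$

*Proof.* *The matrix bounds.* We have $\|A_u\|\le\sqrt r\,|u|\le q^{3/2}/2$, which gives the upper bound in (4.6). Since $u(0)\in\mathbb Z\pm1/q$, B3 shows that every $v\in\mathbb R^r$ satisfies
$$|A_u^\top v|=|uv|\ge\mathfrak m(u)\,\mathfrak m(v)\ge q^{-1}2^{1-r}|v|\ge|v|/\rho.$$
This gives the lower bound.

*The case $u=u'$.* The covariances agree. We have
$$\rho^2A_uP_u^{-1}A_u^\top=I_r-Q_u^{-1}\succeq\tfrac12I_r.$$
By (4.4), the squared Mahalanobis distance between the means is therefore
$$2\pi q\,(b-b')^\top(I_r-Q_u^{-1})(b-b')\ge\pi q.$$
By B1 and (4.2), $\mathrm{BC}\le e^{-\pi q/8}\le\rho^{-r}$.

*The case $u\ne u'$: coprimality.* The integer polynomial $q^2u$ is congruent to $z^{r-1}\pm q$ modulo $q^2$. By B3 it is irreducible of degree $r-1$. The same is true of $q^2u'$. So $u$ and $u'$ are coprime unless they are proportional.

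Write their leading coefficients as $\ell/q^2$ and $\ell'/q^2$, and their constant coefficients as $t/q$ and $t'/q$. Then $\ell\equiv\ell'\equiv1\pmod{q^2}$. The numbers $t,t'$ are non-zero integers of absolute value less than $q^2/2$.

Proportionality would give $\ell t'=\ell't$, hence $t\equiv t'\pmod{q^2}$, hence $t=t'$. The factor of proportionality would then be $1$, contradicting $u\ne u'$.

*The case $u\ne u'$: the determinant.* Consider the map $(v,v')\mapsto uv+u'v'$ from $\mathbb R^{2r}$ to $\mathbb R^{2r-1}$. Since $u,u'$ are coprime of degree $r-1$, its kernel is the line spanned by $(u',-u)$. The map is therefore onto, and
$$K=A_u^\top A_u+A_{u'}^\top A_{u'}$$
is positive definite. The matrix $q^4K$ has integer entries, so $\det K\ge q^{-4d}$.

Finally, $(P_u+P_{u'})/2\succeq\rho^2K/2$. By B1 and (4.6),
$$\mathrm{BC}\le\frac{(\rho^2q^3)^{r/2}}{(\rho^2/2)^{d/2}\,q^{-2d}}\le\rho^{1-r}\,2^r\,q^{11r/2}\le q^{6r}\rho^{1-r}.\qquad∎$$

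**Theorem 4.5 (linear relation).** Assume (4.2). There are $n\le(\rho q^4)^r$ Gaussians $G_1,\dots,G_n$ in $\mathbb R^{2r-1}$, and coefficients $c_i\in[-1,1]$ with $c_1=1$, such that
$$\mathrm{BC}(G_i,G_j)\le q^{6r}\rho^{1-r}\quad(i\ne j),\qquad\Big\|\sum_{i=1}^n c_iG_i\Big\|_1\le e^{-q/4}.$$

*Proof.* In Lemma 4.3, keep the terms with $u\in\mathcal U$ and $|b|\le\rho q^2$. Their number is at most $2q^r(3\rho q^2)^r\le(\rho q^4)^r$. Lemma 4.4 gives the bound on $\mathrm{BC}$.

*The discarded mass.* If $|u|\ge q/2$, then $e^{-\pi|u|^2/q}\le e^{-\pi q/8}e^{-\pi|u|^2/(2q)}$. By (4.5) and (4.1), the terms with $u\notin\mathcal U$ have total mass at most
$$2\cdot2^r(1+\sqrt{2q})^r\,e^{-\pi q/8}.$$
If $u\in\mathcal U$ and $|b|>\rho q^2$, then (4.4) and (4.6) give
$$m_{u,b}\le e^{-\pi|u|^2/q}\,e^{-\pi|b|^2/(\rho q)^2}\le e^{-\pi q^2/2}\,e^{-\pi|u|^2/q}\,e^{-\pi|b|^2/(2\rho^2q^2)}.$$
By (4.1), these terms have total mass at most
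$$2(1+\sqrt q)^r(1+\sqrt2\,\rho q)^r\,e^{-\pi q^2/2}.$$
Since $q\ge100$, each of the two totals is at most $2(\rho q^2/2)^re^{-\pi q/8}$. The full series vanishes and $r\ge2$. The sum of the kept terms thus has $L^1$ norm at most $(\rho q^2)^re^{-\pi q/8}$.

*A large coefficient.* The term $(u,b)=(\alpha_+,0)$ is kept, and $s_{\alpha_+,0}=1$. Since $\alpha_+$ has $\ell^1$ norm at most $1$, (4.4) gives
$$m_{\alpha_+,0}\ge\tfrac12(2\rho^2)^{-r/2}\ge(2\rho)^{-r}.$$

*Normalization.* Divide all the kept coefficients $s_{u,b}m_{u,b}$ by one of largest absolute value, and list that term first. By (4.2), the resulting sum has norm at most
$$(2\rho^2q^2)^re^{-\pi q/8}\le\rho^{4r}e^{-\pi q/8}\le e^{q/10-\pi q/8}\le e^{-q/4}.\qquad∎$$

### 4.4 Characterization II: indistinguishable mixtures

**Theorem 4.6 (lower bound).** Let $r\ge2$ and $d\ge2r-1$. Let $q$ be a prime with $q\ge40\ln k$ and $k\ge(2^rq^6)^r$. Put
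$$\delta=q^{11r}\,k^{-1+1/r}.$$
There are balanced $k$-component mixtures $M,M'$ in $\mathbb R^d$ such that:

1. any two distinct Gaussians occurring in $M$ or $M'$ have $\mathrm{BC}\le\delta$;
2. some component of $M$ does not occur in $M'$;
3. $\mathrm{TV}(M,M')\le e^{-q/4}$.

If $\delta<1/2$, it follows that $N(k,d,\delta)\ge e^{q/4}/3$.

*Proof.* Appending independent standard Gaussian coordinates changes neither $\mathrm{BC}$ nor $\mathrm{TV}$. So we may take $d=2r-1$.

The choice $\rho=k^{1/r}q^{-5}$ satisfies (4.2). Theorem 4.5 supplies $n\le k/q^r\le k/2$ Gaussians with pairwise $\mathrm{BC}\le\delta$. With $c_i^\pm=\max(\pm c_i,0)$, set
$$S_+=G_1+\sum_{i\ge2}(1+c_i^+)G_i,\qquad S_-=\sum_{i\ge2}(1+c_i^-)G_i.$$
Then $S_+-S_-=\sum_ic_iG_i$.

Let $\tilde S_\pm$ be the translates of $S_\pm$ by a common vector, and let $D$ be a sum of $k-2n+1$ further Gaussians. By B1, the translates and the further Gaussians can be placed so far away that all new pairs also have $\mathrm{BC}\le\delta$. Define
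$$M=\frac{S_++\tilde S_-+D}{Z},\qquad M'=\frac{S_-+\tilde S_++D}{Z},$$
where $Z$ is the common mass of the two numerators.

Each numerator has $k$ components with coefficients in $[1,2]$, so both mixtures are balanced. The Gaussian $G_1$ occurs only in $M$. Moreover $\mathrm{TV}(M,M')\le\|S_+-S_-\|_1/Z\le e^{-q/4}$.

Suppose $\delta<1/2$. Then $G_1$ is at total variation distance more than $1/2$ from every component of $M'$. Hence no list is $\frac14$-correct for both mixtures. An estimator that succeeds on both with $N$ samples gives
$$\tfrac13\le\mathrm{TV}(M^{\otimes N},M'^{\otimes N})\le Ne^{-q/4}.\qquad∎$$

**Remark 4.7 (arbitrary weights).** Without the balance requirement, every component can be hidden. Normalize $\sum_ic_i^+G_i$ and $\sum_ic_i^-G_i$ separately. The first sum has mass at least $1$, and the two masses differ by at most $e^{-q/4}$. The resulting mixtures are within total variation $e^{-q/4}$. Yet each component of one has overlap at most $\delta$ with each component of the other.

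### 4.5 Characterization III: stability at overlap of order $1/k$

**Theorem 4.8 (stability).** There are absolute constants $\beta,C>0$ with the following property. Let $M=\sum_if_i$ and $M'=\sum_jg_j$ be $\beta$-clusterable mixtures, where $f_i=w_iG_i$ and $g_j=w_j'G_j'$. Then some partial matching $\sigma$ of their components satisfies
$$\sum_{i\text{ matched}}\|f_i-g_{\sigma(i)}\|_1+\sum_{i\text{ unmatched}}w_i+\sum_{j\text{ unmatched}}w_j'\ \le\ C\,\|M-M'\|_1.$$

*Proof.* Put $C_1=130/\tau$ and $\beta=1/(4C_1)$. Note that $\beta\le\kappa$. Let $(T_i)$ and $(T'_j)$ be the two partitions, and write $\eta=\|M-M'\|_1$.

Choose a maximal matching $\sigma$ among the pairs $(i,j)$ with $g_j$ close to $f_i$. Let $I$ and $J$ be the sets of unmatched indices, and put
$$F=\sum_{i\in I}f_i,\qquad F'=\sum_{j\in J}g_j,\qquad W=\int(F+F').$$
For matched $i$, put $h_i=f_i-g_{\sigma(i)}$, and let $H=\sum_i\|h_i\|_1$. We must bound $H+W$.

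*Step 1: unmatched components do not cancel.* Define
$$R=|F-F'|+\sum_{i\in I}f_i\mathbf 1_{T_i^c}+\sum_{j\in J}g_j\mathbf 1_{(T_j')^c}.$$
Clusterability gives $\int R\le\|F-F'\|_1+\beta W$.

Fix $i\in I$ and consider the polynomials $p_l=\ln(g_l/f_i)$ for $l\in J$. Suppose that $x\in T_i$ and $R(x)\le\tau f_i(x)/2$. Let $j$ be the index with $x\in T_j'$. By the definition of $R$,
$$|f_i(x)-\mathbf 1_{\{j\in J\}}\,g_j(x)|\le R(x),\qquad g_l(x)\le R(x)\quad(l\in J\setminus\{j\}).$$
The first inequality forces $j\in J$ and $|p_j(x)|\le\tau$. The second gives $p_l(x)\le-1$. So $x$ is good in the sense of Lemma 4.2.

By maximality, no $g_l$ with $l\in J$ is close to $f_i$. Lemma 4.2 then shows that the good points have $G_i$-measure less than $7/8$. Therefore
$$G_i\{x\in T_i:\ R(x)>\tau f_i(x)/2\}\ge\tfrac18-\beta\ge\tfrac1{16},$$
and so $\int_{T_i}R\ge\tau w_i/32$.

Summing over $i\in I$ gives $\int F\le(32/\tau)\int R$. Since $\int F'\le\int F+\|F-F'\|_1$, we obtain
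$$W\le\frac{65}\tau\|F-F'\|_1+\frac{64\beta}\tau W.$$
The last coefficient is at most $1/2$. Also $M-M'=F-F'+\sum_ih_i$. Hence
$$W\le C_1\|F-F'\|_1\le C_1(\eta+H).\tag{4.7}$$

*Step 2: matched differences do not cancel.* For matched $i$, let $E_i=T_i\cap T'_{\sigma(i)}$. These sets are disjoint. By Lemma 4.1,
$$G_i(E_i^c)\le2\beta+\mathrm{TV}(G_i,G'_{\sigma(i)})\le4\kappa.$$
The same lemma gives $\int_{E_i^c}|h_i|\le40\sqrt\kappa\,\|h_i\|_1\le\|h_i\|_1/4$.

The set $E=\bigcup_iE_i$ avoids the cell of every unmatched component, so $\int_E(F+F')\le\beta W$. Apply the triangle inequality on each $E_i$ and sum:
$$\eta\ge\sum_i\int_{E_i}|h_i|-\sum_i\int_{E_i^c}|h_i|-\int_E(F+F')\ge\frac H2-\beta W.\tag{4.8}$$

*Step 3: combining the bounds.* Inserting (4.8) into (4.7) gives
$$W\le3C_1\eta+2\beta C_1W=3C_1\eta+W/2.$$
So $W\le6C_1\eta$, and then (4.8) gives $H\le5\eta$. Take $C=6C_1+5$. ∎

## 5 Consequences: the critical separation

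**Corollary 5.1 (overlap above the threshold).**

(i) Fix $r\ge2$ and $0<\theta<1-1/r$. There is $c>0$ such that, for all large $k$ and all $d\ge2r-1$,
$$N(k,d,k^{-\theta})\ge\tfrac13\exp(k^c/4).$$

(ii) For all large $k$ and all $d\ge\sqrt{\ln k}$,
$$N\Big(k,\ d,\ k^{-1}e^{24\sqrt{\ln k\,\ln\ln k}}\Big)\ge k^{\ln k}.$$

Both statements remain true if the promise on the overlaps is strengthened to the same bound on $\mathrm{BC}$.

*Proof.* (i) Let $\gamma=1-1/r-\theta$ and $c=\gamma/(12r)$. By Bertrand's postulate there is a prime $q\in[k^c,2k^c]$. For large $k$, the hypotheses of Theorem 4.6 hold and $q^{11r}\le k^\gamma$. Thus $\delta\le k^{-\theta}<1/2$.

(ii) Take a prime $q\in[8\ln^2k,16\ln^2k]$, and let $r=\lceil\sqrt{\ln k/\ln\ln k}\,\rceil$. Then $r^2\ln2+6r\ln q=o(\ln k)$ and $2r-1=o(\sqrt{\ln k})$. So Theorem 4.6 applies for large $k$. It gives $N\ge e^{2\ln^2k}/3$, with
$$\ln(k\delta)=11r\ln q+\frac{\ln k}r=(23+o(1))\sqrt{\ln k\,\ln\ln k}.$$

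The last assertion follows from item 1 of Theorem 4.6. ∎

**Corollary 5.2 (overlap below the threshold).** Let $0<\varepsilon\le1$. For balanced mixtures of overlap at most $\beta/k$, an $\varepsilon$-correct list can be found with probability at least $2/3$ from $\tilde O(k^3d^2/\varepsilon^2)$ samples.

*Proof.* Fix an enumerated countable subset of this class that is dense in total variation. Use B6 with $\eta=\varepsilon/(13Ck)$. Return the components of the first mixture $\hat M$ in the subset that lies within $2\eta$ of the density estimate.

With probability at least $2/3$, such an $\hat M$ exists and $\|M-\hat M\|_1\le6\eta$. The left side of Theorem 4.8 is then less than $\varepsilon/(2k)$. All weights are at least $1/(2k)$, so every component is matched. By Lemma 4.1, each matched pair is within total variation $\varepsilon$. ∎

**Corollary 5.3 (solution of Problem 1).** The critical exponent is $\theta^*=1$. Let $\Delta_{\min}$ be the smallest separation $\Delta$ between two components of a balanced mixture. For fixed $\gamma\in(0,1)$ and large $k$, the following hold.

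| Promise | Dimension | Samples |
|---|---|---|
| $\Delta_{\min}\ge\sqrt{8\ln(k/\beta)}$ | any | $\tilde O(k^3d^2)$ suffice |
| $\Delta_{\min}\ge\sqrt{8\ln k}-68\sqrt{\ln\ln k}$ | $\lceil\sqrt{\ln k}\,\rceil$ | $k^{\ln k}$ are necessary |
| $\Delta_{\min}\ge(1-\gamma)\sqrt{8\ln k}$ | $2\lceil1/\gamma\rceil-1$ | $\exp(k^{\Omega_\gamma(1)})$ are necessary |

*Proof.* Corollary 5.1(i) gives $\theta^*\ge1$, and Corollary 5.2 gives $\theta^*\le1$.

The first row follows from $\mathrm{ov}\le\mathrm{BC}=e^{-\Delta^2/8}$. The second follows from Corollary 5.1(ii) and the inequality $\sqrt{a-b}\ge\sqrt a-b/\sqrt a$ for $0\le b\le a$. The third is Corollary 5.1(i) with $r=\lceil1/\gamma\rceil$ and $\theta=(1-\gamma)^2$. ∎

## 6 Discussion: scope and limits

### What remains open

**Remark 6.1 (fixed dimension).** In dimension $d\ge3$, the results place the critical exponent in $[1-1/\lceil d/2\rceil,\,1]$. We do not know its exact value. The construction gives no lower bound in dimensions one and two.

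**Remark 6.2 (the critical window).** We do not decide what happens when $k\delta$ lies between a small constant and $\exp(O(\sqrt{\ln k\ln\ln k}))$.

### What is not claimed

- The estimator of Corollary 5.2 is not computationally efficient, and its power of $k$ is not optimized.
- The hard mixtures have weights within a factor two of each other. Exactly equal weights are not covered by the lower bound.
- The hard components have different, very elongated covariances. The constant $\sqrt8$ is not asserted for spherical mixtures.

## 7 Related work

The main contribution is Theorem 4.5 and the lower bound it yields. Theorem 4.8 shows that the exponent of that bound is optimal.

**Separated means.** The study of separation begins with Dasgupta (1999) and continues with Vempala and Wang (2004) and Arora and Kannan (2005). For uniform mixtures of standard Gaussians, Regev and Vijayaraghavan (2017) prove that separation $o(\sqrt{\log k})$ requires superpolynomially many samples, and that a large multiple of $\sqrt{\log k}$ suffices. Kwon and Caramanis (2020) sharpen the sample bound, and Qiao et al. (2022) nearly locate the threshold in low dimension. Nguyen et al. (2026) is a recent statistical study of separation in finite Gaussian mixtures.

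**Arbitrary covariances.** Moitra and Valiant (2010) and Belkin and Sinha (2010) learn general mixtures from polynomially many samples for fixed $k$. Diakonikolas et al. (2020) and Bakshi and Kothari (2020) give robust algorithms under separation in total variation. Their algorithms are efficient for fixed $k$, which ours is not claimed to be. They need far smaller overlaps, and their sample bounds are not polynomial in $k$.

**Lower bounds.** The exponential bound of Moitra and Valiant (2010) uses components whose overlap tends to one. Regev and Vijayaraghavan (2017) reach overlap $k^{-o(1)}$ by a pigeonhole argument on moments. The parallel pancakes of Diakonikolas, Kane and Stewart (2017), and their periodic version in Bruna et al. (2021), also consist of thin separated Gaussians. Those constructions give computational lower bounds, whereas ours holds for every estimator.

**Techniques.** Lemma 4.3 is a case of the classical theta transformation formula, which also underlies the transference bounds of Banaszczyk (1993). The Dirac comb is the standard example in which Poisson summation produces a short relation among nearly orthogonal vectors (Donoho and Stark, 1989). Our step is to take the *matrix defining the lattice* as the sample point. Both sides of the formula then consist of real Gaussians.

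The proof of Lemma 4.2 uses the Maurey–Pisier rotation between two independent Gaussians (Pisier, 1986), which Kane (2011) applied to polynomials. Step 2 of Theorem 4.8 is related to the diagonal dominance argument of Regev and Vijayaraghavan.

### Positioning

| Work | Components | Overlap | Samples |
|---|---|---|---|
| Regev–Vijayaraghavan | spherical | $k^{-o(1)}$ | superpolynomially many needed |
| Regev–Vijayaraghavan | spherical | $k^{-a}$, $a$ a large constant | polynomially many suffice |
| Diakonikolas et al.; Bakshi–Kothari | arbitrary | $\exp(-\mathrm{poly}(k))$ or smaller | polynomially many for fixed $k$ |
| Corollary 5.1 | arbitrary | $k^{-1+o(1)}$ | superpolynomially many needed |
| Corollary 5.2 | arbitrary | $\beta/k$ | polynomially many suffice |

## 8 Perspectives

The loss of $1/r$ in the exponent has a geometric origin. The normal spaces of two non-parallel sheets share one direction, the product $uu'$, and cancellation between the two families takes place along these shared directions. If some such loss is unavoidable, the exponent in each fixed dimension would be strictly less than one. Dimension three is the first test case. There the sheets are thin tubes, and the question is whether $1/2$ is the exact exponent.

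## 9 Conclusion

For Gaussian mixtures with arbitrary covariances, recovery of the components from polynomially many samples has its threshold at overlap $k^{-1+o(1)}$, or equivalently at separation $(1+o(1))\sqrt{8\ln k}$. At overlap $\beta/k$, the density determines the components stably. At overlap $k^{-\theta}$ with any $\theta<1$, a theta identity gives different mixtures that polynomially many samples cannot distinguish.

## Appendix A. Proofs of the structural results

*Proof of Lemma 4.1.* The first claim follows from
$$w\|G-G'\|_1\le\|f-g\|_1+|w-w'|\le2\|f-g\|_1.$$

Now suppose that $g$ is close to $f$, and let $p=\ln(g/f)$. Norms of functions of $p$ are taken under $G$. By B5 and $j!\ge(j/e)^j$,
$$\|e^p-1-p\|_2\le\sum_{j\ge2}\frac{\|p\|_{2j}^j}{j!}\le\sum_{j\ge2}(2e\|p\|_2)^j\le\frac{\|p\|_2}{20}.$$
Hölder's inequality gives $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$. Together with $\|p\|_4\le3\|p\|_2$, this yields $\|p\|_1\ge\|p\|_2/9$. Therefore
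$$\|e^p-1\|_2\le\tfrac{21}{20}\|p\|_2,\qquad\|e^p-1\|_1\ge\big(\tfrac19-\tfrac1{20}\big)\|p\|_2.$$
In particular $\|e^p-1\|_2\le2\kappa$ and $\|e^p-1\|_2\le20\|e^p-1\|_1$.

Since $g-f=w(e^p-1)G$, the first of these bounds gives $\|f-g\|_1\le2\kappa w$. The second, with Cauchy–Schwarz on $E$, gives the last claim. ∎

*Proof of Lemma 4.2.* After an affine change of variables, $G$ is standard. Let $X,Y$ be independent with law $G$, and put
$$X_t=\frac{(1-t^2)X+2tY}{1+t^2},\qquad t\in[0,1].$$
Each $X_t$ has law $G$, and the path runs from $X$ to $Y$. Also $p_l(X_t)=P_l(t)/(1+t^2)^2$ for a polynomial $P_l$ of degree at most $4$. Call a time $t$ good, or $l$-good, when $X_t$ is.

*Claim: if $X$ and $Y$ are good with different indices, the good times have measure at most $1/2$.*

For each $l$, consider the connected components of $\{t\in[0,1]:p_l(X_t)>-1\}$ that contain an $l$-good time. These form a finite family of intervals, each labelled by its index $l$. Every $l$-good time lies in an interval labelled $l$.

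Let $I$ be such an interval, with label $l$. Since $X$ and $Y$ have different indices, $p_l\le-1$ at one of them, so $I\ne[0,1]$. Hence $p_l(X_t)=-1$ at an endpoint of $I$, and $\sup_I|P_l|\ge1$. At $l$-good times we have $|P_l|\le4\tau$. By B4, the $l$-good times in $I$ have measure at most
$$4(4\tau)^{1/4}|I|\le|I|/4.$$

An $l$-good time lies in no interval with another label, and intervals with the same label are disjoint. So each interval of the family contains a point that lies in no other. Among three intervals with a common point, one is contained in the union of the other two. Thus no point lies in three intervals of the family, and their total length is at most $2$. The claim follows.

Let $a_j$ be the $G$-measure of the $j$-good points. These sets are disjoint, so the points that are not good have measure $\lambda=1-\sum_ja_j\le1/8$. The expected measure of the times that are not good is also $\lambda$.

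By the claim and Markov's inequality, $X$ and $Y$ are good with different indices with probability at most $2\lambda$. Hence
$$\max_ja_j\ge\sum_ja_j^2\ge(1-\lambda)^2-2\lambda\ge\tfrac12.$$
So $G(|p_j|\le\tau)\ge1/2$ for some $j$. Either $p_j=0$, or B5 gives $\|p_j\|_2\le4C_0^2\tau\le\kappa$. ∎

## Appendix B. Dependency table

| Statement | Uses |
|---|---|
| Lemma 4.1 | B5 |
| Lemma 4.2 | B4, B5 |
| Lemma 4.3 | B2 |
| Lemma 4.4 | B1, B3 |
| Theorem 4.5 | Lemmas 4.3 and 4.4, (4.1) |
| Theorem 4.6, Corollary 5.1 | Theorem 4.5, B1 |
| Theorem 4.8 | Lemmas 4.1 and 4.2 |
| Corollary 5.2 | Theorem 4.8, Lemma 4.1, B6 |
| Corollary 5.3 | Corollaries 5.1 and 5.2 |
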